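# Testing the Shape of the Function Behind the Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Financial theory restricts the shape of functions that are seen only through the payoffs they generate. We construct a finite-sample test of the hypothesis that some monotone, or some convex, function generates the projected payoff. The payoff operator is unknown and need not be injective, the model is only a projection, and the data may be serially dependent. In one dimension, the null function needs no regularity beyond a known bound. The test detects a violation once it exceeds a multiple of the error in learning the payoff plus an entropy term, which is nearly parametric for univariate shapes. The slow rate of estimation under the null plays no role. We also determine the minimax separation rate. Against univariate Sobolev alternatives of order $s$, under $\beta$-mixing with exponent $\gamma$, it is exactly $T^{-s/(2s+1)}$ if $\gamma>2s$. Otherwise it is $T^{-\gamma/(2\gamma+2)}$, up to a logarithm. Corresponding results hold in higher dimensions.

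## 1 Introduction

Could the returns on a set of portfolios have come from a premium that increases with market beta? Could observed option returns have been priced by a decreasing kernel? Both questions concern a function that is never observed. We see only its payoffs, and many functions may generate the same ones. The testable prediction of the theory is that *some* function of the right shape is among them.

Sen (2025) formulates the payoff problem in a reproducing kernel Hilbert space (RKHS) and tests the derivative signs of the ridge-regularized population function, at a fixed penalty and on a finite grid. That paper points out that this function need not have the shape of the economic relationship. The difference can reverse the conclusion. In Section 2.3, a strictly increasing premium has a hump-shaped regularized target at every penalty, so a correct theory is rejected with probability tending to one.

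Testing the economic hypothesis raises three difficulties. First, the operator that maps functions to payoffs is unknown and may have a large null space. Second, the model is a projection. In option-based recovery of a discount factor the response is the constant one, so conditioning on the regressors leaves no randomness to test with. Third, theory does not promise smoothness. Monotone and convex functions of one variable can be estimated only at the rates $T^{-1/3}$ and $T^{-2/5}$, and a power analysis that begins by estimating the null function inherits these rates.

We show that these rates do not limit the test. We first estimate the payoff without restrictions, by any method. We then project the *fitted* payoff sequentially onto the null class and use each projection residual as the position in a test portfolio. The projection never uses the noisy response, so its error is controlled by the residuals themselves. For a bounded convex null class, the resulting test detects violations of the order of the learning error plus an entropy integral divided by the square root of the effective sample size.

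For monotonicity ($k=1$) or convexity ($k=2$) in dimension $d\le 2k$, this yields the separation rate
$$
T^{-s/(2s+d)}+T^{-\gamma/(2\gamma+2)},
$$
with at most a logarithmic factor on the second term. We prove that no test improves either term. When dependence is weak enough, testing the shape is therefore exactly as hard as learning the payoff, up to constants. For the univariate Matérn-5/2 space used by Sen (2025), the rate is $T^{-3/7}$ whenever $\gamma>6$.

The theory of optimal shape tests has mostly concerned directly observed functions (Dümbgen and Spokoiny, 2001; Baraud et al., 2005; Chetverikov, 2019). In white noise, Juditsky and Nemirovski (2002) show that testing a shape in integral norms is as hard as estimation up to a logarithm; see also Blanchard et al. (2018). Our main lower bound builds on their moment-matching idea. We replace scalar priors by linear codes, which portfolio payoffs can embed in the null, and this removes the logarithm. General methods for composite nulls cover or fit the null class, and so depend on how well it can be estimated (Gayraud and Pouet, 2005; Wasserman et al., 2020).

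For indirect observations, Fang and Seo (2021) and Chernozhukov et al. (2023) give asymptotically valid shape tests. Breunig and Chen (2024) study minimax testing of a smooth, identified instrumental regression under a restriction on the complexity of the null. A recent study of quantile instrumental variables models (arXiv:2612.48573) shows that complex nulls can slow the separation rate. Closest in form is the test of Bai et al. (2026) for finite linear systems with unknown coefficients. It selects a separating direction in one subsample, tests it in another, and is uniformly valid asymptotically. We share this structure. Our contribution is to learn the direction at the optimal rate for an infinite-dimensional null, and to prove that rate optimal.

The size argument is the standard one of testing by betting (Ramdas et al., 2023), which Zhao (2026) combines with online optimization for convex hypotheses on a mean. The projection step uses known tools from online learning: regularized leaders (Shalev-Shwartz, 2012), the self-bounding property of squared loss (Cesa-Bianchi et al., 1996; Srebro et al., 2010), and chaining (Gaillard and Gerchinovitz, 2015).

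Section 2 states the hypothesis. Section 3 develops the two learning steps, Section 4 presents the test and its optimality, and Section 5 concludes. Proofs are in the Appendix.

## 2 General framework

**Notation.** Let $\mathcal X=[0,1]^d$, and let $\mathcal F$ be the bounded Borel functions on $\mathcal X$. For a signed measure $\omega$, write $\omega(h)=\int h\,d\omega$, and let $|\omega|$ be its total variation measure. The norm of $L^2_{\mathbb P}$ is $\|\cdot\|$. The number of sup-norm balls of radius $\epsilon$, centered in $\mathcal A$, needed to cover $\mathcal A$ is $N(\epsilon,\mathcal A)$. The symbol $\lesssim$ hides constants that do not depend on $T$ or on the law of the data.

### 2.1 Payoffs and the shape hypothesis

We observe $Z_t=(Y_t,\omega_t)$ for $1\le t\le T$. Here $Y_t$ is the target payoff and $\omega_t$ is a signed measure on $\mathcal X$. A candidate $h$ generates the payoff $\mathscr R(h;Z_t)=\omega_t(h)$.

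**Assumption 1 (Bounded payoffs).** *Almost surely, $|Y_t|\le1$ and $|\omega_t|(\mathcal X)\le1$.*

This assumption is maintained throughout. For a law $\mathbb P$ of $Z=(Y,\omega)$, the *payoff operator* $J\colon\mathcal F\to L^2_{\mathbb P}$ is $Jh=\omega(h)$. The *projected payoff* $\mathscr R^\star$ is the projection of $Y$ onto the closure of $J\mathcal F$. A function $h$ generates it, meaning $Jh=\mathscr R^\star$, if and only if
$$
\mathbb E^{\mathbb P}\big[(Y-\omega(h))\,\omega(u)\big]=0\qquad\text{for all }u\in\mathcal F. \tag{2.1}
$$
Put $\bar\omega=\mathbb E^{\mathbb P}|\omega|$. Since $\|Jh\|^2\le\bar\omega(h^2)$, the payoffs of smooth functions are dense in $J\mathcal F$. Thus $\mathscr R^\star$ is also the RKHS-projected payoff of Sen (2025) for every Sobolev RKHS.

*Standing shape assumption.* The null class $\mathcal C\subset\mathcal F$ is nonempty, convex, and sequentially compact under pointwise convergence. Its elements are bounded by a known $R\ge1$.

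The size of a violation and the null hypothesis are
$$
\rho=\min_{h\in\mathcal C}\|Jh-\mathscr R^\star\|,\qquad H_0:\ \rho=0. \tag{2.2}
$$
The minimum is attained by dominated convergence. Hence $H_0$ says exactly that some $h\in\mathcal C$ satisfies (2.1).

Let $\mathcal K_1\subset\mathcal F$ be the cone of functions nondecreasing in the first coordinate, and $\mathcal K_2\subset\mathcal F$ the cone of convex functions. Our leading null classes are
$$
\overline{\mathcal C}_k=\{h\in\mathcal K_k:\|h\|_\infty\le1\}\quad(d=1),\qquad
\mathcal C_k=\{h\in\mathcal K_k:\|h\|_\infty\le1,\ h\text{ is 1-Lipschitz}\}\quad(d\ge1).
$$
They satisfy the standing assumption by the theorems of Helly and Arzelà–Ascoli.

### 2.2 Examples

Both examples are adapted from Sen (2025).

**Example 2.1 (Characteristic-managed portfolios).** Firm $i$ has characteristic $x_{i,t}$, subsequent return $r_{i,t+1}\in[-1,1]$, and portfolio weight $w_{i,t}$, with $\sum_i|w_{i,t}|\le1$. Take $Y_t=\sum_iw_{i,t}r_{i,t+1}$ and $\omega_t=\sum_iw_{i,t}\delta_{x_{i,t}}$. If the expected return given date-$t$ information is $h(x_{i,t})$, then (2.1) holds, also conditionally on the past. The bound $|h|\le1$ is then automatic. Ordinary regression is the case of a single firm.

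**Example 2.2 (Option portfolios).** Let $S_{t+1}$ be the index level and $K_{j,t}\in[0,1]$ the listed strikes, suitably rescaled. Let $b_{j,t}$ be the piecewise linear hat functions on these strikes, extended as constants outside their range. They are traded payoffs, and their arbitrage-free forward prices $q_{j,t}$ are nonnegative and sum to one. Take $Y_t=1$ and
$$
\omega_t=\tfrac12\sum_j\big(b_{j,t}(S_{t+1})-q_{j,t}\big)\delta_{K_{j,t}}.
$$
Then (2.1) says that $1-\omega_t(h)$ prices every zero-cost portfolio $\omega_t(u)$. For $h\in\overline{\mathcal C}_1$, this discount factor is nonnegative and nonincreasing in the index.

### 2.3 Regularization and shape

Let $h_\lambda$ minimize $\|Y-Jh\|^2+\lambda\|h\|_{\mathscr H}^2$ over an RKHS $\mathscr H$.

**Proposition 2.3 (Regularization does not preserve monotonicity).** *Let $d=1$, and let $\mathscr H$ have kernel $\kappa(|x-x'|)$ with $\kappa$ continuous and strictly decreasing.*

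1. *If $\omega$ is Lebesgue measure and $\mathbb EY=1/2$, then $h(x)=x$ generates $\mathscr R^\star$. Yet $h_\lambda'<0$ on $(1/2,1]$ for every $\lambda>0$, and also in the limit $\lambda\downarrow0$.*
2. *If $\omega=\delta_X$ with $X$ uniform and $\mathbb E[Y\mid X]=1/2$, then a constant generates $\mathscr R^\star$. Yet $h_\lambda$ is not monotone for any $\lambda>0$.*

All Matérn kernels are covered. In both cases, a consistent test of the monotonicity of $h_\lambda$ eventually rejects, although $H_0$ holds.

## 3 Statistical learning

Let $\beta(l)$ denote the $\beta$-mixing coefficients of $(Z_t)$; see Appendix A.

**Assumption 2 (Strict stationarity).** *The process $(Z_t)$ is strictly stationary with marginal law $\mathbb P$.*

**Assumption 3 (Polynomial $\beta$-mixing).** *For some $c_\beta>0$ and $\gamma>1$, we have $\beta(l)\le c_\beta l^{-\gamma}$ for all $l\ge1$.*

The first $T_1=\lfloor T/2\rfloor$ observations form the *training sample*. For an integer spacing $m$ with $1\le m\le T/4$, the *test dates* are
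$$
t_i=T_1+im,\qquad 1\le i\le n=\lfloor T/(2m)\rfloor.
$$

### 3.1 Estimation error

Let $\mathscr H$ be the Sobolev space of order $s$ on $\mathcal X$, with any equivalent Hilbert norm, and let $\mathcal B=\{f\in\mathscr H:\|f\|_{\mathscr H}\le L\}$. Enlarge $R$ so that it also bounds $\mathcal B$. The constrained form of kernel ridge regression is
$$
\widehat f\in\operatorname*{argmin}_{f\in\mathcal B}\sum_{t\le T_1}\big(Y_t-\omega_t(f)\big)^2. \tag{3.1}
$$
Let $f_L$ minimize $\|Jf-\mathscr R^\star\|$ over $\mathcal B$. Put $\Lambda_T=\log T$ if $\gamma=2s/d$, and $\Lambda_T=1$ otherwise.

**Theorem 3.1 (Payoff estimation error).** *Suppose Assumptions 2 and 3 hold and $s>d$. For every $\delta>0$ there is a constant $C$, depending only on $(\delta,\mathcal B,R,c_\beta,\gamma)$, such that with probability at least $1-\delta$,*
$$
\|J\widehat f-Jf_L\|\le C\big(T^{-s/(2s+d)}+T^{-\gamma/(2\gamma+2)}\Lambda_T\big).
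$$

Dependence enters additively and does not affect the rate when $\gamma>2s/d$. Deb and Mukherjee (2024) study trade-offs of this kind for general empirical processes. From here on, unless stated otherwise, $\widehat f$ may be any estimator computed from the training sample with $\|\widehat f\|_\infty\le R$.

### 3.2 Finite-dimensional representation of the null

**Definition 3.2 (Representation).** *A representation has levels $j=1,\ldots,\nu$. Level $j$ consists of a radius $r_j>0$ and a vector $\phi^{(j)}$ of $M_j\ge3$ functions bounded by one. The coefficients $\theta=(\theta^{(1)},\ldots,\theta^{(\nu)})$ range over a compact convex set $\Theta$. For $\theta\in\Theta$, we require $\|\theta^{(j)}\|_1\le r_j$ and that $h_\theta=\sum_j\theta^{(j)\top}\phi^{(j)}$ be bounded by $R$. The size of the representation is $\Gamma=\sum_jr_j\sqrt{\log M_j}$.*

We consider two kinds of null class, each with a *complexity* $\mathfrak c_n$.

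**(a)** The covering numbers of $\mathcal C$ are finite. With $\epsilon_j=2^{-j}R$, set
$$
\mathfrak c_n=\min_{\nu\ge1}\Big\{\epsilon_\nu+\frac2{\sqrt n}\sum_{j=1}^\nu\epsilon_j\sqrt{\log\max\{3,N(\epsilon_j,\mathcal C)\}}\Big\}.
$$

**(b)** We have $d=1$ and $|h(0)|+\operatorname{TV}(h)\le R$ on $\mathcal C$, where $\operatorname{TV}$ is the total variation. Set $\mathfrak c_n=6R\sqrt{\log n/n}$.

Case (b) covers $\overline{\mathcal C}_1$ and $\overline{\mathcal C}_2$ when $R\ge5$. Case (a) covers $\mathcal C_k$. By the entropy bounds in Appendix A, the complexity of $\mathcal C_k$ satisfies
$$
\mathfrak c_n\lesssim
\begin{cases}n^{-1/2},&d<2k,\\ n^{-1/2}\log n,&d=2k,\\ n^{-k/d},&d>2k.\end{cases} \tag{3.2}
$$

Under Assumption 2, let $\Pr^\circ$ be the law under which the training sample keeps its distribution, while $Z_{t_1},\ldots,Z_{t_n}$ are independent draws from $\mathbb P$, independent of that sample.

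**Proposition 3.3 (Accuracy of the representation).** *In cases (a) and (b), the training sample determines a representation and a number $\eta$ with $\eta+\Gamma/\sqrt n\le\mathfrak c_n$. Under Assumption 2, the following both hold with $\Pr^\circ$-probability at least $1-n\beta(m)-2/n$.*

1. *For every $\theta\in\Theta$ there is $h\in\mathcal C$ with $\|J(h-h_\theta)\|\le\eta$.*
2. *For every $h\in\mathcal C$ there is $\theta\in\Theta$ with $\sum_{i\le n}\omega_{t_i}(h-h_\theta)^2\le n\eta^2$.*

### 3.3 Sequential projection

If $\mathbb P$ were known, we would hold the payoff $\mathscr R^\star-Jh^\circ$, where $h^\circ$ attains (2.2). Its inner product with $Y-Jh$ is at least $\rho^2$ for every $h\in\mathcal C$. An error in this direction, however, is multiplied by the diameter of the whole null class. A plug-in argument therefore asks for accuracy of order $\rho^2$. We avoid this by letting the direction change over time, so that later positions offset the errors of earlier ones.

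Set $q_j=2\log M_j$, $p_j=q_j/(q_j-1)$, and
$$
\Phi(\theta)=\frac12\sum_jA_j\|\theta^{(j)}\|_{p_j}^2,\qquad A_j=\frac{12\,\Gamma\sqrt{\log M_j}}{r_j}.
$$
For $i=1,\ldots,n$, define recursively
$$
\theta_i=\operatorname*{argmax}_{\theta\in\Theta}\Big\{\sum_{l<i}g_l\,\omega_{t_l}(h_\theta)-\Phi(\theta)\Big\},\qquad
u_i=\widehat f-h_{\theta_i},\qquad g_i=\omega_{t_i}(u_i). \tag{3.3}
$$
The function $u_i$ is chosen before $Z_{t_i}$ is seen, and its payoff satisfies $|g_i|\le2R$. The responses $Y_{t_i}$ do not enter the recursion.

**Proposition 3.4 (Pathwise separation).** *For every realization of the data and every $\theta\in\Theta$,*
$$
\sum_{i=1}^ng_i\,\omega_{t_i}(\widehat f-h_\theta)\ge\frac34\sum_{i=1}^ng_i^2-6\Gamma^2.
$$

## 4 Statistical inference for shape properties

### 4.1 Test statistic and size

Let $\mathcal C$ be as in case (a) or (b), with the representation of Proposition 3.3. The statistic is the smallest penalized pricing error of the test portfolio over the null class:
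$$
W_T=\min_{h\in\mathcal C}\sum_{i=1}^n\Big\{g_i\big(Y_{t_i}-\omega_{t_i}(h)\big)-\tfrac14g_i^2\Big\}.
$$
The test rejects when
$$
W_T\ge16R^2\log(1/\alpha). \tag{4.1}
$$
The objective is affine in $h$. For $\overline{\mathcal C}_k$ and portfolios of finitely many assets, $W_T$ is the value of a linear program. Each step of (3.3) is then a convex program in at most $2n+3$ variables.

**Theorem 4.1 (Finite-sample size).**

1. *Under Assumption 2 and $H_0$, the test rejects with probability at most $\alpha+n\beta(m)$.*
2. *Suppose instead that, for some $h\in\mathcal C$ and every $t$, the conditional law of $Z_t$ given $Z_1,\ldots,Z_{t-1}$ almost surely satisfies (2.1). Then the test rejects with probability at most $\alpha$, for every $m$.*

Neither part requires $\widehat f$ to be accurate, so regularization bias cannot inflate the size. Part 2 needs no stationarity and allows arbitrarily persistent characteristics.

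### 4.2 Power and consistency

**Theorem 4.2 (Testing reduces to learning the payoff).** *Suppose Assumption 2 holds and*
$$
\rho\ge25\,\mathfrak c_n+40R\sqrt{\log(1/\alpha)/n}.
$$
*Then the probability that the test fails to reject is at most*
$$
\Pr\big(\|J\widehat f-\mathscr R^\star\|>\rho/10\big)+\exp\Big(-\frac{n\rho^2}{7200R^2}\Big)+2n\beta(m)+\frac2n.
$$

The null class enters only through $\mathfrak c_n$ and $R$. For example, suppose the data are independent and the payoff can be learned at the parametric rate. Then the class of all monotone functions of one variable bounded by one is rejected at distance of order $\sqrt{\log T/T}$, whatever the payoff operator.

Several estimators can be combined. Enumerate the estimators (3.1) over all rational $s>d$ and integers $L\ge1$. The *combined test* runs the $l$th test at level $2^{-l}\alpha$, with its own bound $R$, and rejects if any of them does.

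**Corollary 4.3 (Consistency against every violation).** *The combined test satisfies Theorem 4.1. Under Assumptions 2 and 3, if $n\to\infty$ and $n\beta(m)\to0$, its power tends to one whenever $\rho>0$.*

### 4.3 Minimax separation

Fix $\alpha,\delta>0$ with $\alpha+\delta<1$, and a class $\mathcal P$ of stationary processes. The *minimax separation* $r_T^\star$ is the infimum of all $r$ for which some test based on $Z_1,\ldots,Z_T$ has two properties:

- It rejects with probability at most $\alpha$ at every process in $\mathcal P$ with $\rho=0$.
- It rejects with probability at least $1-\delta$ at every process in $\mathcal P$ with $\rho\ge r$ and $\mathscr R^\star\in J\mathcal B$.

Sobolev smoothness is thus imposed only under the alternative.

**Theorem 4.4 (Minimax separation rate).** *Let $k\in\{1,2\}$ and $s>\max\{k,d\}$. Let $\mathcal C=\mathcal C_k$, or let $d=1$ and $\mathcal C=\overline{\mathcal C}_k$. The following hold for all large $T$.*

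1. *Let $d\le2k$, and let $\mathcal P$ consist of all processes satisfying Assumptions 1–3 with given $(c_\beta,\gamma)$. Then*
$$
T^{-s/(2s+d)}+T^{-\gamma/(2\gamma+2)}\ \lesssim\ r_T^\star\ \lesssim\ T^{-s/(2s+d)}+T^{-\gamma/(2\gamma+2)}\log T.
$$
*In particular, $r_T^\star\asymp T^{-s/(2s+d)}$ if $\gamma>2s/d$. If $\gamma<2s/d$, $d<2k$, and $\mathcal C=\mathcal C_k$, then $r_T^\star\asymp T^{-\gamma/(2\gamma+2)}$.*

2. *Let $d>2k$, and let $\mathcal P$ consist of all i.i.d. processes satisfying Assumption 1. Then, for every $\epsilon>0$,*
$$
T^{-s/(2s+d)}+T^{-k/d-\epsilon}\ \lesssim\ r_T^\star\ \lesssim\ T^{-s/(2s+d)}+T^{-k/d}.
$$

*The upper bounds are attained by the test (4.1) with the estimator (3.1).*

When $d\le2k$, the condition on $s$ follows from $s>k+d/2$, which is needed for $k$th derivatives to be bounded functionals on $\mathscr H$. Part 1 includes the dimensions of all the applications in Sen (2025). The combined test attains the same upper bounds for every rational $s$ and every $L$ without knowing them.

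Each term has its own source. The rate $T^{-s/(2s+d)}$ is the cost of learning a smooth payoff from noisy data. The rate $T^{-\gamma/(2\gamma+2)}$ reflects violations confined to rare, persistent episodes that the sample may miss. The rate $T^{-k/d}$ is the cost of not knowing the payoff operator, and it arises even against a single known alternative function.

The last result shows that some bound on the null class is necessary.

**Proposition 4.5 (Unbounded cones).** *There are $f_0\in\mathcal B$ and $c>0$ with the following property. Fix $T$ and any test that has level $\alpha$ at all i.i.d. laws with $\mathscr R^\star\in J\mathcal K_k$. Then the infimum of its power over i.i.d. laws with $\mathscr R^\star=Jf_0$ and $\inf_{h\in\mathcal K_k}\|Jh-\mathscr R^\star\|\ge c$ is at most $\alpha$.*

## 5 Conclusion

The shape of an economic relationship can be tested from its payoffs without identifying the relationship and without assuming that it is smooth under the null. Regularization affects only the choice of the test portfolio. In low dimension and under sufficiently weak dependence, the smallest uniformly detectable violation has the same order as the error in learning the payoff.

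The results have limits. We use $\beta$-mixing, which is stronger than the $\alpha$-mixing assumed by Sen (2025). The constants are conservative, and the representation in case (a) is not computationally practical. The lower bounds are worst cases over payoff operators, so particular operators may allow faster tests. Under polynomial mixing with $d>2k$, Theorem 4.2 gives an upper bound, but we have not determined the minimax rate.

## References

Alon, N., L. Babai, and A. Itai (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7.

arXiv:2612.48573. Adaptive hypothesis testing for nonparametric quantile IV models with many endogenous regressors.

Bai, Y., K. Ponomarev, A. Santos, A. M. Shaikh, M. Tabord-Meehan, and A. Torgovitsky (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.

Ball, K., E. Carlen, and E. Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.

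Baraud, Y., S. Huet, and B. Laurent (2005). Testing convex hypotheses on the mean of a Gaussian vector. *Ann. Statist.* 33.

Birman, M. S., and M. Z. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR Sbornik* 2.

Blanchard, G., A. Carpentier, and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.* 12.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Breunig, C., and X. Chen (2024). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. *Econometrica* 92.

Bronshtein, E. M. (1976). $\epsilon$-entropy of convex sets and functions. *Siberian Math. J.* 17.

Cesa-Bianchi, N., P. Long, and M. Warmuth (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks* 7.

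Chernozhukov, V., W. Newey, and A. Santos (2023). Constrained conditional moment restriction models. *Econometrica* 91.

Chetverikov, D. (2019). Testing regression monotonicity in econometric models. *Econometric Theory* 35.

Deb, N., and D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning. arXiv:2401.08978.

Dümbgen, L., and V. Spokoiny (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

Fang, Z., and J. Seo (2021). A projection framework for testing shape restrictions that form convex cones. *Econometrica* 89.

Gaillard, P., and S. Gerchinovitz (2015). A chaining algorithm for online nonparametric regression. *COLT*.

Gayraud, G., and C. Pouet (2005). Adaptive minimax testing in the discrete regression scheme. *Probab. Theory Related Fields* 133.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* 7.

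Juditsky, A., and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30.

Kolmogorov, A. N., and V. M. Tikhomirov (1959). $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Ramdas, A., P. Grünwald, V. Vovk, and G. Shafer (2023). Game-theoretic statistics and safe anytime-valid inference. *Statist. Sci.* 38.

Sen, R. (2025). Kernel-based nonparametric tests for shape constraints. arXiv:2510.16745.

Shalev-Shwartz, S. (2012). Online learning and online convex optimization. *Found. Trends Mach. Learn.* 4.

Srebro, N., K. Sridharan, and A. Tewari (2010). Smoothness, low noise and fast rates. *NeurIPS*.

Wasserman, L., A. Ramdas, and S. Balakrishnan (2020). Universal inference. *Proc. Natl. Acad. Sci.* 117.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.

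Zhao, J. (2026). From approachability residuals to anytime-valid evidence. arXiv:2608.09450.

# Appendix

## A Technical preliminaries

The coefficient $\beta(l)$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge l}$ and the product of their laws. Minimizers are chosen measurably, and outer probabilities are used where needed. We use four standard facts.

**(F1) Mixing** (Yu, 1994; Ibragimov, 1962). Let $U_0,\ldots,U_n$ be successive stretches of a stationary process, each starting at least $m$ dates after the previous one ends. Their joint law is within $n\beta(m)$ of the product of their laws in total variation. Also, $|\operatorname{Cov}(v(Z_0),v(Z_l))|\le4\|v\|_\infty^2\beta(l)$.

**(F2) Entropy** (Birman and Solomjak, 1967; Kolmogorov and Tikhomirov, 1959; Bronshtein, 1976). For $s>d/2$, we have $\log N(\epsilon,\mathcal B)\lesssim\epsilon^{-d/s}$. Moreover, $\log N(\epsilon,\mathcal C_k)\lesssim\epsilon^{-d/k}$.

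**(F3) Maximal inequality** (Boucheron et al., 2013, Chapter 2). Suppose each of $S_1,\ldots,S_M$ is a sum of independent centered variables bounded by $b$, and has variance at most $v$. Then
$$
\mathbb E\max_a|S_a|\le\sqrt{2v\log(2M)}+b\log(2M).
$$

**(F4) Strong convexity** (Ball et al., 1994). For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$.

## B Proofs for Section 2

*Proof of Proposition 2.3.* Let $\psi(x)=\int_0^1\kappa(|x-x'|)\,dx'$ be the representer of Lebesgue measure. Its derivative $\kappa(x)-\kappa(1-x)$ is negative on $(1/2,1]$. In Part 1, the normal equation gives $h_\lambda=\psi/\{2(\lambda+\|\psi\|_{\mathscr H}^2)\}$, which proves the claim.

In Part 2, the criterion is invariant under $x\mapsto1-x$, so its unique minimizer is symmetric about $1/2$. If it were monotone, it would equal a constant $c$. The normal equation would then read $(1/2-c)\psi=\lambda c$. Since $\psi$ is not constant, this forces both $c=1/2$ and $c=0$. ∎

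## C Proofs for Section 3

*Proof of Theorem 3.1.* The error is at most $2R$, so we may assume that $T$ is large.

*Step 1: localization.* Put
$$
e_f=(Y-\omega(f))^2-(Y-\omega(f_L))^2,\qquad \mathcal B_r=\{f\in\mathcal B:\|J(f-f_L)\|\le r\}.
$$
Convexity of $\mathcal B$ gives $\mathbb Ee_f\ge\|J(f-f_L)\|^2$. The training mean $\widehat{\mathbb E}e_f$ is convex in $f$, vanishes at $f_L$, and is nonpositive at $\widehat f$. Hence it is nonpositive on the segment between them. If $\|J(\widehat f-f_L)\|>r$, the point of this segment at distance $r$ shows that
$$
D_r:=\sup_{f\in\mathcal B_r}\big|(\widehat{\mathbb E}-\mathbb E)e_f\big|\ge r^2. \tag{C.1}
$$

*Step 2: blocking.* Let $m_0=\lceil KT^{1/(\gamma+1)}\rceil$, with the constant $K$ so large that $T\beta(m_0)/m_0\le\delta/4$. Split the training sample into pairs of consecutive blocks of length $m_0$. The leftover dates contribute $O(m_0/T)$ to $D_r$. By (F1), the odd blocks may be treated as independent at a cost of $\delta/4$ in probability. The same holds for the even blocks.

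*Step 3: chaining.* Take sup-norm nets of $\mathcal B_r$, contained in $\mathcal B_r$, with radii $\epsilon_j=2^{1-j}R$ for $j\ge0$. The first net is $\{f_L\}$. By (F2), the log-cardinalities are $\lesssim\epsilon_j^{-d/s}$.

Since $|e_f-e_{f'}|\le4R|\omega(f-f')|$, a link $v=e_f-e_{f'}$ between levels $j-1$ and $j$ satisfies $\|v\|_\infty\lesssim\epsilon_j$ and $\|v\|\lesssim r$. By (F1), its sum over a block has variance at most a constant times
$$
m_0\sum_{l\ge0}\min\{r^2,\epsilon_j^2(1+l)^{-\gamma}\}\lesssim m_0\min\{\epsilon_j^2,\ r^2(\epsilon_j/r)^{2/\gamma}\}.
$$
For $\epsilon_j\le r$ this uses $\gamma>1$. For $\epsilon_j>r$ it follows by splitting the sum at $l=(\epsilon_j/r)^{2/\gamma}$.

Apply (F3) at each level. For $r\ge1/T$, the expected contribution of either family of independent blocks to $D_r$ is at most a constant times
$$
\frac1{\sqrt T}\sum_j\epsilon_j^{-d/(2s)}\min\{\epsilon_j,r(\epsilon_j/r)^{1/\gamma}\}+\frac{m_0}T\sum_j\epsilon_j^{1-d/s}
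\lesssim\frac{r^{1-d/(2s)}+r^{1-1/\gamma}\Lambda_T}{\sqrt T}+\frac{m_0}T.
$$
The second series converges because $s>d$. The first is geometric on each side of $\epsilon_j=r$, except that for $\gamma=2s/d$ it has $O(\log T)$ equal terms with $\epsilon_j>r$.

Take $r$ equal to the bound in the theorem. The last display is then $O(r^2/C)$. For $C$ large, Markov's inequality shows that (C.1) has probability at most $\delta$. ∎

*Proof of Proposition 3.3.*

*Case (a).* Let $\nu$ attain the minimum defining $\mathfrak c_n$. Put $\mathcal N_0=\{0\}$, and let $\mathcal N_j\subset\mathcal C$ be a minimal $\epsilon_j$-net for $1\le j\le\nu$. Assign to each $v\in\mathcal N_j$ a parent $v^-\in\mathcal N_{j-1}$ with $\|v-v^-\|_\infty\le\epsilon_{j-1}$.

Let $\phi^{(j)}$ list the functions $(v-v^-)/\epsilon_{j-1}$, padded with zeros to length three if necessary, and set $r_j=\epsilon_{j-1}$. By telescoping, each $v\in\mathcal N_\nu$ equals $h_\theta$ for a vector $\theta$ with the single nonzero entry $r_j$ at each level. Let $\Theta$ be the convex hull of these vectors.

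Every $h_\theta$ then lies in $\mathcal C$, and every $h\in\mathcal C$ is within $\eta=\epsilon_\nu$ of some $h_\theta$ in sup norm. Both properties hold surely, and $\eta+\Gamma/\sqrt n=\mathfrak c_n$.

*Case (b), Step 1: the partition.* Let $\widehat\omega=\sum_{i\le n}|\omega_{im}|$, which depends only on the training sample. Cut $[0,1]$ at $0$, at $1$, and at the points $\inf\{x:\widehat\omega([0,x])\ge j\}$ for integers $1\le j\le\widehat\omega([0,1])$. The cells are the cut points themselves and the open intervals between them. There are $3\le M\le2n+3$ cells, of which at most $n+1$ are open. Every open cell has $\widehat\omega$-mass at most one.

Order the cells as $I_1<\cdots<I_M$, with midpoints $x_1,\ldots,x_M$. Use one level, with $r_1=R$ and with the indicators of $I_j\cup\cdots\cup I_M$ as functions. Let $\Theta$ be the image of $\mathcal C$ under
$$
h\mapsto\theta(h)=\big(h(x_1),\,h(x_2)-h(x_1),\ldots,h(x_M)-h(x_{M-1})\big).
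$$
This set is compact and convex, and $\|\theta(h)\|_1\le R$. The function $h_{\theta(h)}$ equals $h(x_j)$ on $I_j$. Set $\eta^2=17R^2\log n/n$. Since $\Gamma^2=R^2\log M\le3R^2\log n$, we have $\eta+\Gamma/\sqrt n\le\mathfrak c_n$.

For any $\omega$ of total variation at most one,
$$
\omega(h-h_{\theta(h)})^2\le R\sum_{I\text{ open}}|\omega|(I)\operatorname{osc}_Ih,\qquad\sum_I\operatorname{osc}_Ih\le R.
$$
Both properties therefore follow if every open cell satisfies
$$
\bar\omega(I)\le\frac{8\log n}n\qquad\text{and}\qquad\sum_{i\le n}|\omega_{t_i}|(I)\le17\log n. \tag{C.2}
$$

*Step 2: the cells are small.* If $S$ is a sum of independent $[0,1]$-valued variables, then
$$
\mathbb Ee^{\pm S}\le\exp\{(e^{\pm1}-1)\mathbb ES\}. \tag{C.3}
$$
Put $\epsilon=4\log n/n$ and $y_j=\inf\{x:\bar\omega([0,x])\ge j\epsilon\}$ for $1\le j\le\bar\omega([0,1])/\epsilon$. There are at most $1/\epsilon$ intervals $[y_j,y_{j+1}]$, and each has $\bar\omega$-mass at least $\epsilon$. Any open interval of mass greater than $2\epsilon$ contains one of them.

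By (F1), the measures $\omega_{im}$ may be treated as independent at a cost of $n\beta(m)$. Then (C.3) gives
$$
\Pr\big(\widehat\omega([y_j,y_{j+1}])\le1\big)\le e^{1-n\epsilon/2}=e/n^2.
$$
The union of these events has probability at most $1/n$. Outside it, no open cell contains an interval $[y_j,y_{j+1}]$, so the first bound in (C.2) holds.

Given such a training sample, (C.3) shows that the second bound fails for a given cell with $\Pr^\circ$-probability at most $n^{8(e-1)-17}\le n^{-3}$. A union bound over $n+1$ cells costs at most $1/n$. ∎

*Proof of Proposition 3.4.* Let $\varphi_i$ be the vector with blocks $\omega_{t_i}(\phi^{(j)})$, so that $\omega_{t_i}(h_\theta)=\theta^\top\varphi_i$. Its entries lie in $[-1,1]$, and hence $\|\varphi_i^{(j)}\|_{q_j}^2\le M_j^{2/q_j}=e$. Put
$$
S_i=\sum_{l\le i}g_l\varphi_l,\qquad\Psi(S)=\max_{\theta\in\Theta}\{\theta^\top S-\Phi(\theta)\}.
$$
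Since $\theta_i$ attains $\Psi(S_{i-1})$, (F4) gives, for all $\theta\in\Theta$,
$$
\theta^\top S_{i-1}-\Phi(\theta)\le\Psi(S_{i-1})-\sum_j\frac{A_j}{2(q_j-1)}\|\theta^{(j)}-\theta_i^{(j)}\|_{p_j}^2.
$$
Add $g_i\theta^\top\varphi_i$ to both sides, apply Hölder's inequality at each level, and maximize over $\theta$. This yields
$$
\Psi(S_i)\le\Psi(S_{i-1})+g_i\theta_i^\top\varphi_i+g_i^2\sum_j\frac{e(q_j-1)}{2A_j}.
$$
The last sum is at most $\sum_jer_j\sqrt{\log M_j}/(12\Gamma)=e/12<1/4$. Moreover, $\Psi(0)\le0$, and $\Phi\le6\Gamma^2$ on $\Theta$. Summing over $i$ gives
$$
\sum_ig_i(\theta-\theta_i)^\top\varphi_i\le6\Gamma^2+\frac14\sum_ig_i^2.
$$
The claim follows because $\omega_{t_i}(\widehat f-h_\theta)=g_i-(\theta-\theta_i)^\top\varphi_i$. ∎

## D Proofs for Section 4: size and power

By (F1), the joint law of the training sample and the test observations is within $n\beta(m)$ of $\Pr^\circ$.

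*Proof of Theorem 4.1.* For Part 1, work under $\Pr^\circ$; for Part 2, work under the actual law. Let $h\in\mathcal C$ be the function in the hypothesis. Put $\varepsilon_i=Y_{t_i}-\omega_{t_i}(h)$ and $x_i=g_i\varepsilon_i/(16R^2)$. Since $|g_i|\le2R$ and $|\varepsilon_i|\le2R$, we have $|x_i|\le1/4$ and $x_i^2\le g_i^2/(64R^2)$.

The function $u_i$ is determined by earlier observations, so (2.1) shows that $x_i$ has conditional mean zero. Hence $\prod_i(1+x_i)$ has mean one. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/4$,
$$
\exp\Big(\frac{W_T}{16R^2}\Big)\le\exp\Big(\sum_i(x_i-x_i^2)\Big)\le\prod_i(1+x_i).
$$
Markov's inequality bounds the rejection probability by $\alpha$. In Part 1, returning to the actual law adds $n\beta(m)$. ∎

*Proof of Theorem 4.2.* We work under $\Pr^\circ$.

*Step 1: eliminating the minimum over the null.* Suppose property 2 of Proposition 3.3 holds. For $h\in\mathcal C$, take the corresponding $\theta$ and write
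$$
Y_{t_i}-\omega_{t_i}(h)=\big(Y_{t_i}-\omega_{t_i}(\widehat f)\big)+\omega_{t_i}(\widehat f-h_\theta)+\omega_{t_i}(h_\theta-h).
$$
Multiply by $g_i$ and sum. Apply Proposition 3.4 to the second term, and the inequality $gy\ge-g^2/4-y^2$ to the third. Since $6\Gamma^2+n\eta^2\le6n\mathfrak c_n^2$,
$$
W_T\ge\sum_iX_i-6n\mathfrak c_n^2,\qquad X_i=g_i\big(Y_{t_i}-\omega_{t_i}(\widehat f)\big)+\tfrac14g_i^2. \tag{D.1}
$$

*Step 2: positive drift.* Condition on a training sample for which property 1 holds and $\|J\widehat f-\mathscr R^\star\|\le\rho/10$. Put $\rho_i=\|Ju_i\|$. Since $\eta\le\rho/25$, the triangle inequality gives
$$
\rho_i\ge\rho-\rho/10-\eta\ge4\rho/5.
$$
Let $\mathbb E_{i-1}$ denote expectation given the earlier observations. Since $Y-\mathscr R^\star$ is orthogonal to $Ju_i$,
$$
\mathbb E_{i-1}X_i=\langle Ju_i,\mathscr R^\star-J\widehat f\rangle+\frac{\rho_i^2}4\ge\frac{\rho_i^2}4-\frac{\rho\rho_i}{10}\ge\frac{\rho_i^2}8.
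$$
Also $|X_i|\le3R|g_i|\le6R^2$, so $\mathbb E_{i-1}X_i^2\le9R^2\rho_i^2$.

*Step 3: concentration.* Let $a=1/(144R^2)$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$
\mathbb E_{i-1}e^{-aX_i}\le1-a\rho_i^2/16\le e^{-a\rho^2/25}.
$$
By Markov's inequality, the event $\sum_iX_i<n\rho^2/50$ has probability at most $\exp\{-n\rho^2/(7200R^2)\}$.

The assumption on $\rho$ makes each of $6n\mathfrak c_n^2$ and $16R^2\log(1/\alpha)$ at most $n\rho^2/100$. Outside the exceptional events, (D.1) therefore implies rejection. Adding the failure probability in Proposition 3.3 and the coupling error $n\beta(m)$ proves the bound. ∎

*Proof of Corollary 4.3.* For size, apply the union bound in the proof of Theorem 4.1 before returning to the actual law.

For power, fix a rational $s>d$. Smooth functions generate a dense set of payoffs, so $\|Jf_L-\mathscr R^\star\|<\rho/20$ for some integer $L$. By Theorem 3.1, the corresponding estimator satisfies $\|J\widehat f-\mathscr R^\star\|\le\rho/10$ with probability tending to one. Since $\mathfrak c_n\to0$, Theorem 4.2 shows that this component rejects with probability tending to one. ∎

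*Proof of the upper bounds in Theorem 4.4.* For Part 1, take $m=\lceil KT^{1/(\gamma+1)}\rceil$, with $K$ so large that $n\beta(m)\le\min\{\alpha/2,\delta/8\}$. Run the test at nominal level $\alpha/2$. Its size is at most $\alpha$ by Theorem 4.1, and $n\asymp T^{\gamma/(\gamma+1)}$.

Under the alternative, $Jf_L=\mathscr R^\star$. Apply Theorem 3.1 with $\delta/4$, and then Theorem 4.2. For large $T$, the power is at least $1-\delta$ once $\rho$ exceeds a constant multiple of
$$
T^{-s/(2s+d)}+T^{-\gamma/(2\gamma+2)}\Lambda_T+\mathfrak c_n+n^{-1/2}.
$$
Now use (3.2), or case (b) for $\overline{\mathcal C}_k$.

For Part 2, take $m=1$. Independent data satisfy Assumption 3 for every $\gamma$, so the estimation error is of order $T^{-s/(2s+d)}$. By (3.2), $\mathfrak c_n\lesssim T^{-k/d}$. ∎

## E Proofs for Section 4: lower bounds

A *contrast* with center $x$ and step $w$ is the signed measure
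$$
\tfrac12(\delta_{x+we_1}-\delta_{x-we_1})\quad(k=1),\qquad\tfrac14(\delta_{x+we_1}-2\delta_x+\delta_{x-we_1})\quad(k=2),
$$
where $e_1$ is the first coordinate vector. It has total variation one and is nonnegative on $\mathcal K_k$. Let $Q_0=[0,1/3]^d$ and $Q_1=[2/3,1]^d$.

**Lemma E.1 (Freely adjustable contrasts).** *Let $K\ge1$ be an integer and $w=K^{-1/d}/30$.*

1. *There are contrasts $\Delta_1,\ldots,\Delta_K$ supported in $Q_1$ with the following property. For every $A\subset\{1,\ldots,K\}$ and $0\le a\le w^k/(4d)$, some $h\in\mathcal C_k$ vanishes on $Q_0$ and satisfies $\Delta_l(h)=a\mathbf 1\{l\in A\}$ for all $l$.*
2. *There are contrasts $\Delta_1',\ldots,\Delta_K'$ supported in $Q_0$ with the following property. For every $y\in\mathbb R^K$, some $f\in\mathscr H$ vanishes on $Q_1$, satisfies $\Delta_l'(f)=y_l$ for all $l$, and has $\|f\|_{\mathscr H}\lesssim K^{s/d}\max_l|y_l|$.*

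*Proof.* Each of $Q_0$ and $Q_1$ contains $K$ disjoint closed balls of radius $2w$. Take contrasts of step $w$ at their centers $\xi_l$.

*Part 1, $k=1$.* With $y=x-\xi_l$, put $b_l(x)=\operatorname{sign}(y_1)\min\{|y_1|,(2w-|y|)_+\}$. These functions are 1-Lipschitz with disjoint supports, so any sum of distinct ones is 1-Lipschitz. Therefore
$$
h^*(x)=(x_1-\tfrac12)_+-\sum_{l\notin A}b_l(x)
$$
is nondecreasing in $x_1$, vanishes on $Q_0$, and satisfies $\Delta_l(h^*)=w\mathbf 1\{l\in A\}$. Moreover, $h^*/2\in\mathcal C_1$.

*Part 1, $k=2$.* We cut caps from a paraboloid, as in Bronshtein (1976). The affine function $a_l(x)=|x|^2-|x-\xi_l|^2+w^2$ is at least $|x|^2$ exactly on the ball of radius $w$ about $\xi_l$. Put
$$
h^*(x)=\max\Big\{\frac d4,\ |x|^2,\ \max_{l\notin A}a_l(x)\Big\}-\frac d4.
$$
Since $|x|^2<d/4$ on $Q_0$ and $|x|^2>d/4$ on $Q_1$, this convex function vanishes on $Q_0$ and satisfies $\Delta_l(h^*)=\frac12w^2\mathbf 1\{l\in A\}$. Moreover, $h^*/(2d)\in\mathcal C_2$.

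In both cases, scaling down gives the required value of $a$.

*Part 2.* Fix a smooth function $\chi$, supported in the ball of radius two, whose contrast with center zero and step one equals one. Take $f=\sum_ly_l\chi((\cdot-\xi_l)/w)$. The norm bound follows by differentiation for integer $s$, and by interpolation otherwise. ∎

Given vectors $c(1),\ldots,c(N)\in\{-1,1\}^b$, call $\sigma\in\{-1,1\}^b$ *separated* if the set $S=\{j:\sigma_j=-1\}$ satisfies
$$
|S|\ge b/4\qquad\text{and}\qquad\sum_{j\in S}\big(c_j(z)+\tfrac12\big)\ge0\quad\text{for every }z.
$$
The next lemma uses the Gilbert–Varshamov counting argument and the classical link between linear codes and limited independence (Alon et al., 1986).

**Lemma E.2 (A code with a small cone).** *For all large $b$, there are $N\le2^b$ codewords $c(z)\in\{-1,1\}^b$ with two properties.*

1. *Any $D=\lfloor b/1000\rfloor$ coordinates of a uniformly chosen codeword are independent and uniform.*
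2. *At least half of all $\sigma\in\{-1,1\}^b$ are separated.*

*Proof.* Let $r=\lfloor b/32\rfloor$, and let $G$ be a uniformly random $r\times b$ matrix over $\mathbb F_2$. For $z\in\mathbb F_2^r$, put $c_j(z)=(-1)^{(zG)_j}$.

Property 1 holds if every $D$ columns of $G$ are linearly independent. This fails with probability at most
$$
2^{-r}\sum_{l\le D}\binom bl\le2^{-r}(1000e)^{b/1000}\longrightarrow0.
$$

Now draw $\sigma$ uniformly and independently of $G$. For $z\ne0$, the variables $\mathbf 1\{\sigma_j=-1\}(c_j(z)+\frac12)$ are independent, lie in $[-\frac12,\frac32]$, and have mean $\frac14$. By Hoeffding's inequality, their sum is negative with probability at most $e^{-b/32}$. For $z=0$ the sum is nonnegative. Hence $\sigma$ fails to be separated with probability at most $e^{-b/8}+(2/e)^{b/32}\to0$. By Markov's inequality, property 2 also holds for most $G$. ∎

*Proof of the lower bounds in Theorem 4.4.* By Lemma E.1 with $K=1$, fix a contrast $\Delta_0$ in $Q_0$ and $f_0\in\mathcal B$ such that
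$$
f_0=0\text{ on }Q_1,\qquad\Delta_0(f_0)=-a_0,\qquad0<a_0\le1. \tag{E.1}
$$

*Step 1: a family of payoff laws.* Take the code of Lemma E.2, an integer $B$, and $0<\tau\le1/2$. Let $\Delta_{iz}$, for $i\le B$ and $z\le N$, be the contrasts in $Q_1$ from Lemma E.1 with $K=BN$. For $\sigma=(\sigma_1,\ldots,\sigma_B)$ with each $\sigma_i\in\{-1,1\}^b$, define
$$
\mu_{ij}=\tau\big(\sigma_{ij}+\tfrac12\big),\qquad
\omega_{ij}=v_{ij}+\frac1{3N}\sum_z\big(c_j(z)+\tfrac12\big)\Delta_{iz}.
$$
Here $v_{ij}$, specified below, is a contrast in $Q_0$ times a number in $[-\frac12,\frac12]$. That number is nonnegative whenever $\sigma_{ij}=-1$. Thus $\omega_{ij}$ has total variation at most one.

Under $\mathbb P_\sigma$, each date independently draws a uniform label $(i,j)$, sets $\omega=\omega_{ij}$, and draws $Y\in\{-1,1\}$ with mean $\mu_{ij}$. We call $i$ the *group*. We will arrange that
$$
\omega_{ij}(f_\sigma)=\mu_{ij}\ \text{ for some }f_\sigma\in\mathcal B\text{ and all }i,j,\qquad\tau\le c_1B^{-k/d}N^{-3}, \tag{E.2}
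$$
where $c_1=30^{-k}/(12d)$. The first condition gives $\mathscr R^\star=Jf_\sigma$, which takes the values $\mu_{ij}$.

Suppose every $\sigma_i$ is a codeword $c(z_i)$. Since $k/d\le2$, the second condition in (E.2) allows $a=3N\tau$ in Lemma E.1. So some $h\in\mathcal C_k$ vanishes on $Q_0$ and has $\Delta_{iz}(h)=3N\tau\mathbf 1\{z=z_i\}$. Then $\omega_{ij}(h)=\mu_{ij}$ for all $i,j$, and $H_0$ holds.

Suppose instead that $\sigma_i$ is separated, with $S=\{j:\sigma_{ij}=-1\}$. Contrasts are nonnegative on $\mathcal K_k$, so $\sum_{j\in S}\omega_{ij}(h)\ge0$ for every $h\in\mathcal K_k$. On the other hand, $\sum_{j\in S}\mu_{ij}=-\tau|S|/2$. By Cauchy–Schwarz,
$$
\sum_j\big(\omega_{ij}(h)-\mu_{ij}\big)^2\ge\tau^2|S|/4\ge\tau^2b/16.
$$
Hence $\rho\ge\tau/8$ if at least $B/4$ groups are separated.

Let the prior $\Pi_0$ draw the $\sigma_i$ independently from the code, and let $\Pi_1$ draw them independently and uniformly. Under $\Pi_0$ the null holds. Under $\Pi_1$, Hoeffding's inequality gives $\rho\ge\tau/8$ with probability at least $1-e^{-B/8}$. Since $\alpha+\delta<1$, it follows that $r_T^\star\ge\tau/8$ for large $T$, provided that $B\to\infty$ and that the total variation distance between the two mixtures of sample laws tends to zero. In bounding this distance we may reveal the labels. Given the labels, the groups are independent under both mixtures.

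*Step 2: the term $T^{-s/(2s+d)}$.* For a constant $A\ge4000e$ to be chosen, set
$$
b=\Big\lfloor\frac{(s-k)\log T}{3(2s+d)}\Big\rfloor,\qquad B=\Big\lceil\frac{AT^{d/(2s+d)}}b\Big\rceil,\qquad\tau=c_2(Bb)^{-s/d}.
$$
Take $v_{ij}=\frac12\Delta_{ij}'$, using the contrasts in $Q_0$ from Lemma E.1 with $K=Bb$. For a small constant $c_2\le c_1$, that lemma with $y_{ij}=2\mu_{ij}$ supplies $f_\sigma\in\mathcal B$. Also,
$$
N^3\le T^{(s-k)/(2s+d)}\le(Bb)^{(s-k)/d}.
$$
Thus (E.2) holds.

Fix a group $i$ that is drawn at $n_i$ dates, with second labels $j_t$. As reference law, let its responses be independent signs with mean $\tau/2$. Put
$$
\zeta_t=\frac{Y_t-\tau/2}{\sqrt{1-\tau^2/4}},\qquad\widetilde\tau=\frac{\tau}{\sqrt{1-\tau^2/4}}.
$$
The likelihood ratio given $\sigma_i$ is
$$
\prod_t(1+\widetilde\tau\sigma_{ij_t}\zeta_t)=\sum_U\widetilde\tau^{|U|}\prod_{t\in U}\sigma_{ij_t}\prod_{t\in U}\zeta_t,
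$$
where $U$ ranges over the subsets of those dates. The products $\prod_{t\in U}\zeta_t$ are orthonormal under the reference law. By Lemma E.2, the two prior means of $\prod_{t\in U}\sigma_{ij_t}$ agree when $|U|\le D$. Otherwise they differ by at most two. The conditional total variation distance $V_i$ for this group therefore satisfies
$$
V_i^2\le\sum_{l>D}\binom{n_i}l\widetilde\tau^{2l}.
$$

Since $n_i$ is binomial, $\mathbb E\binom{n_i}l\le(T/B)^l/l!$. Moreover, $T\widetilde\tau^2/B\le2b/A$. Using $l!\ge(l/e)^l$ and $l>b/1000$,
$$
\mathbb EV_i^2\le\sum_{l>D}\Big(\frac{2000e}A\Big)^l\le2\Big(\frac{2000e}A\Big)^{b/1000}.
$$
As $b$ is proportional to $\log T$, a large constant $A$ makes this $O(T^{-2})$. The distance between the mixtures is at most $\sum_i\mathbb EV_i=O(B/T)\to0$. Hence $r_T^\star\ge\tau/8\gtrsim T^{-s/(2s+d)}$.

*Step 3: the term $T^{-k/d-\epsilon}$.* Let $d>2k$. Fix $b$ so large that Lemma E.2 applies and $D\ge2/\epsilon$. Set
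$$
B=\lceil T^{1+\epsilon}\rceil,\qquad\tau=c_1B^{-k/d}N^{-3},\qquad v_{ij}=-\frac{\mu_{ij}}{a_0}\Delta_0.
$$
For large $T$, these $v_{ij}$ meet the requirements of Step 1. By (E.1), condition (E.2) holds with $f_\sigma=f_0$.

An observation with label $(i,j)$ depends on $\sigma$ only through $\sigma_{ij}$. Given the labels, the two mixtures therefore coincide unless some group is drawn more than $D$ times. That event has probability at most $B(T/B)^{D+1}\le T^{1-\epsilon D}\to0$. Hence $r_T^\star\gtrsim T^{-(1+\epsilon)k/d}\ge T^{-k/d-\epsilon}$.

*Step 4: the term $T^{-\gamma/(2\gamma+2)}$.* Put $\ell=T^{1/(\gamma+1)}$ and $\pi=c\ell^{-\gamma}$. Consider the stationary Markov chain on $\{0,1\}$ that, at each date, is redrawn from the Bernoulli$(\pi)$ law with probability $1/\ell$ and otherwise stays put. Its mixing coefficients satisfy
$$
\beta(l)\le2\pi e^{-l/\ell}\le2c\gamma^\gamma l^{-\gamma},
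$$
so Assumption 3 holds for small $c$.

Let $Z_t=(0,0)$ in state $0$ and $Z_t=(-a_0,\Delta_0)$ in state $1$. Then $\mathscr R^\star=Jf_0$. Since $\Delta_0\ge0$ on $\mathcal K_k$, we have $\rho\ge a_0\sqrt\pi$.

The sample visits state $1$ with probability at most $\pi(1+T/\ell)\le2c$. Otherwise it coincides with a sample from the null process $Z_t\equiv(0,0)$. Every level-$\alpha$ test thus has power at most $\alpha+2c$, which is less than $1-\delta$ for small $c$. Hence $r_T^\star\ge a_0\sqrt\pi\gtrsim T^{-\gamma/(2\gamma+2)}$.

Steps 2 and 4 prove the lower bound in Part 1. Steps 2 and 3 prove the lower bound in Part 2. ∎

*Proof of Proposition 4.5.* Take $\Delta_0$ and $f_0$ from (E.1), and the contrast $\Delta_1$ in $Q_1$ from Lemma E.1 with $K=1$. For $0<\varsigma\le1/2$, define two observations
$$
z=\big(\tfrac12a_0,\ \tfrac12(\varsigma\Delta_1-\Delta_0)\big),\qquad z'=(0,\Delta_1).
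$$
By Lemma E.1 and scaling, some $h\in\mathcal K_k$ vanishes on $Q_0$ and has $\Delta_1(h)=a_0/\varsigma$. The point mass at $z$ therefore satisfies the null.

Now give $z'$ probability $\varsigma^2$ and $z$ the remainder. Then $\mathscr R^\star=Jf_0$. For any $h\in\mathcal K_k$, with $y=\varsigma\Delta_1(h)$,
$$
\|Jh-\mathscr R^\star\|^2\ge\tfrac18(a_0-y)_+^2+y^2\ge a_0^2/32.
$$
The two sample laws are within $T\varsigma^2$ in total variation. Letting $\varsigma\downarrow0$ completes the proof. ∎
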